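\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact controllability of deterministic scale-free networks\\ and Cayley trees from an ordering of hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu et al.\ found that the deterministic scale-free network $D_{b,g}$ ($b\geqslant2$, $g\geqslant1$) needs $(b-1)(b+1)^{g-1}$ driver nodes, and that the Cayley tree $C_{b,g}$ ($b\geqslant3$, $g\geqslant0$) needs $(b-1)^g$. We obtain both numbers, together with their driver sets, from one short argument that holds for arbitrary nonzero link weights (without self-loops). In both networks, one side of the bipartition can be ordered so that each of its nodes is the last neighbor of at least two nodes. No matrix reduction, rank recursion or comparison of eigenvalue multiplicities is needed. Separately, we show that the published list of all minimum driver sets of $C_{b,g}$ is incomplete for $g\geqslant2$, and we complete it.

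\medskip\noindent
\textbf{PACS.} 89.75.-k Complex systems -- 02.30.Yy Control theory
\end{abstract}

\section{Introduction}

A basic question in the control of a network is how many nodes must receive external signals, and which ones. Liu et al.~\cite{LSB} treated generic weights on directed networks by maximum matching. For fixed weights, Yuan et al.~\cite{Yuan} showed that the least number $N_D$ of independent inputs is the largest geometric multiplicity of an eigenvalue of the coupling matrix. Closed formulas followed for several fractal networks~\cite{Li}. Xu et al.~\cite{Xu} then treated the deterministic scale-free networks (DSFNs) of Barab\'asi et al.~\cite{BRV} and the Cayley trees. With the definitions recalled below, their main result is as follows.

\begin{theorem}
For each network in Table~\ref{tab}, with arbitrary nonzero real link weights and no self-loops, $N_D$ has the value shown and equals the nullity of the weighted adjacency matrix. Every set described in the last column is a minimum set of drivers.
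\end{theorem}

\begin{table}[ht]
\centering
\caption{Driver numbers and driver sets. Each omitted node may be chosen freely.}
\label{tab}
\smallskip
\begin{tabular}{llp{7.2cm}}
\hline
Network & $N_D$ & Drivers\\
\hline
$D_{b,g}$ ($b\geqslant2$, $g\geqslant1$) & $(b-1)(b+1)^{g-1}$ &
The rim nodes, omitting one from each basic star\\[3pt]
$C_{b,g}$ ($b\geqslant3$, $g\geqslant0$) & $(b-1)^g$ &
Generations $g,g-2,\dots$, omitting one child of each node in generations $g-1,g-3,\dots$\\
\hline
\end{tabular}
\end{table}

The derivation in~\cite{Xu} starts from the multiplicity formula. It uses the symmetry of a bipartite spectrum to show that the eigenvalue $0$ has the largest multiplicity once it accounts for a third of the spectrum. It then finds the rank by row and column reductions and a recursion, separately for each family. General $b$ and general weights are treated by analogy, and the driver sets are tested at the eigenvalue $0$ only.

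Here we replace these steps by one ordering condition, which can be read off the construction of either network. Under this condition two familiar bounds coincide. The lower bound counts the zero modes caused by unequal sides of a bipartition. It goes back at least to Longuet-Higgins~\cite{LH}, and Iguchi and Yamada~\cite{IY} studied the bipartition and the zero modes of $D_{2,g}$. The upper bound propagates zeros of an eigenvector. This device is known as zero forcing~\cite{AIM}, and its role in controllability is established in~\cite{Burgarth,MZC,TD}. Neither device is new, and we prove directly the instances that we use.

The closest earlier argument that we know for these networks is due to Dai~\cite{Dai}, who studied the unweighted Laplacians of $D_{2,g}$ and $C_{3,g}$ through supports of eigenvectors. For $D_{2,g}$, Dai also propagates zeros and uses pairs of nodes with equal neighborhoods. The Laplacian problem has different answers, however: $C_{3,2}$ needs three leaders there and four drivers here. For trees there are also general theorems that express the nullity by the matching number~\cite{CG} and bound multiplicities and driver numbers by the path cover number~\cite{JL,MZC}. We need none of these results. The only one that we quote is the Popov--Belevitch--Hautus (PBH) test.

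Section~2 gives the ordering condition. Sections~3 and~4 verify it for the two families, which proves the theorem, and each then examines whether other minimum sets exist. Section~5 discusses the distribution of drivers and the link weights.

\section{Exact controllability theory}

Take an undirected network on $N$ nodes, and write $u\sim v$ when $u$ and $v$ are linked. Its coupling matrix $A=(a_{uv})$ is real and symmetric, with zero diagonal and with $a_{uv}\neq0$ exactly when $u\sim v$. The PBH test~\cite{Hautus} states that $\dot{\mathbf x}=A\mathbf x+B\mathbf u$ is controllable if and only if
\begin{equation}\label{pbh}
\rank[\lambda I_N-A,\;B]=N\qquad\text{for all }\lambda\in\mathbb C.
\end{equation}
Let $N_D$ be the least rank of such a matrix $B$, and put $n_D=N_D/N$. Taking $\lambda=0$ gives $N_D\geqslant N-\rank A$.

A set $S$ of nodes is a \emph{driver set} if~\eqref{pbh} holds when the columns of $B$ are the unit vectors $\mathbf e_v$, $v\in S$. In that case $N_D\leqslant|S|$. Equivalently, $S$ is a driver set if, for every $\lambda$, the only solution of
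\begin{equation}\label{eig}
\lambda y_v=\sum_{u\sim v}a_{uv}y_u\qquad\text{for all nodes }v
\end{equation}
that vanishes on $S$ is $\mathbf y=0$.

We call the two sides of a bipartite network its \emph{hubs} and its \emph{rim nodes}.

\begin{lemma}
Let the hubs of a bipartite network be listed as $h_1,\dots,h_m$. Suppose that each $h_i$ has two distinct neighbors $r_i$ and $s_i$, neither of which is linked to a later hub. Then
\[
N_D=N-\rank A=N-2m,
\]
and the rim nodes other than $r_1,\dots,r_m$ form a minimum driver set $S$.
\end{lemma}

\begin{proof}
The last neighbor of both $r_i$ and $s_i$ is $h_i$, so these $2m$ nodes are distinct. Thus $|S|=N-2m$ and every $s_i$ lies in $S$. Let $\mathbf y$ solve~\eqref{eig} and vanish on $S$.

If $h_i$ were the \emph{first} hub with $y_{h_i}\neq0$, equation~\eqref{eig} at $s_i$ would read $0=a_{h_is_i}y_{h_i}$, which is impossible. So $\mathbf y$ vanishes outside $r_1,\dots,r_m$. If $r_i$ were the \emph{last} of these with $y_{r_i}\neq0$, equation~\eqref{eig} at $h_i$ would read $0=a_{r_ih_i}y_{r_i}$, since no earlier $r_j$ is linked to $h_i$. Hence $\mathbf y=0$, and $S$ is a driver set.

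The $m$ hub rows and the $m$ hub columns together contain all nonzero entries of $A$, so $\rank A\leqslant2m$. Therefore
\[
N-2m\leqslant N-\rank A\leqslant N_D\leqslant|S|=N-2m.\qedhere
\]
\end{proof}

\section{Deterministic scale-free networks}

Fix $b\geqslant2$. The network $D_{b,1}$ is a star with hub $1$ and rim nodes $2,\dots,b+1$, which are also its \emph{bottom} nodes. For $g\geqslant2$, take $b+1$ copies of $D_{b,g-1}$, numbered consecutively, and link node $1$ of the first copy to the bottom nodes of the other $b$ copies. The result is $D_{b,g}$, and the nodes just linked to node $1$ are its bottom nodes.

Thus $D_{b,g}$ consists of $m=(b+1)^{g-1}$ consecutive copies of $D_{b,1}$, its \emph{basic stars}, and every further link joins a hub to a rim node of a later star. No rim node is therefore linked to a hub later than its own. The lemma applies with any two rim nodes of the $i$th star as $r_i$ and $s_i$. Since $N=(b+1)m$, it gives
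\begin{equation}
N_D(D_{b,g})=(b-1)(b+1)^{g-1},\qquad n_D(D_{b,g})=\frac{b-1}{b+1},
\end{equation}
with the driver sets of Table~\ref{tab}. This proves the theorem for DSFNs. For example, $\{3,6,\dots,3^g\}$ is a minimum driver set of $D_{2,g}$.

For unit weights there are no other minimum sets, as stated in~\cite{Xu}. At each step of the construction, either all or none of the rim nodes of a basic star are bottom nodes. Any two of them, $u$ and $v$, thus have the same neighbors, and $A(\mathbf e_u-\mathbf e_v)=0$. A driver set must therefore contain at least $b-1$ rim nodes of each star, and a minimum one has no room for more. In particular, Table~\ref{tab} lists exactly the minimum sets that work for all weights.

\section{Cayley trees}

Fix $b\geqslant3$. The tree $C_{b,g}$ has generations $0,\dots,g$. Generation $0$ is a single node, the core. If $g\geqslant1$, the core has $b$ children, and each node in generations $1,\dots,g-1$ has $b-1$ children. The generations therefore have sizes
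\[
N_b(0)=1,\qquad N_b(j)=b(b-1)^{j-1}=(b-1)^j+(b-1)^{j-1}\quad(j\geqslant1).
\]

Take generations $g-1,g-3,\dots$ as the hubs, listed from the boundary inward. (For $g=0$ there are none.) Each hub has at least two children. The other neighbors of these children lie farther out, so they come earlier in the list. The lemma applies with any two children of $h_i$ as $r_i$ and $s_i$. Now $N-2m$ is the number of rim nodes minus the number of hubs, and this difference telescopes:
\begin{equation}
N_D(C_{b,g})=N_b(g)-N_b(g-1)+\dots+(-1)^gN_b(0)=(b-1)^g.
\end{equation}
The driver sets are those of Table~\ref{tab}, and the proof of the theorem is complete. Dividing by the network size $N_{b,g}=(b(b-1)^g-2)/(b-2)$ gives
\begin{equation}
n_D(C_{b,g})=\frac{b-2}{b-2(b-1)^{-g}},
\end{equation}
which decreases to $(b-2)/b$ as $g\to\infty$.

Reference~\cite{Xu} also asserts that these are all the minimum driver sets. That assertion fails for $g\geqslant2$, even with unit weights, and the following statement replaces it. Recall that a \emph{matching} is a set of links without common ends. The connection with matchings at the eigenvalue $0$ is known~\cite{CG,DeAlba}; what has to be added is that the other eigenvalues impose no further condition.

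\begin{proposition}
For $b\geqslant3$, $g\geqslant1$ and any nonzero link weights, the minimum driver sets of $C_{b,g}$ are exactly the sets of nodes left uncovered by a matching that covers all hubs.
\end{proposition}

\begin{proof}
For a set $T$ of $m$ rim nodes, let $W_T$ be the $m\times m$ submatrix of $A$ with rows in $T$ and columns at the hubs. The nonzero terms of $\det W_T$ correspond to matchings of $T$ with the hubs. A tree has at most one such matching, since the union of two would contain a cycle. So $W_T$ is nonsingular exactly when such a matching exists.

Let $S$ be a minimum driver set. By~\eqref{pbh} at $\lambda=0$, the $2m$ rows of $A$ outside $S$ are independent. Rim rows are supported on the $m$ hub columns, so at most $m$ of them occur. The complement of $S$ thus consists of all hubs and a set $T$ of $m$ rim nodes with $W_T$ nonsingular, as required.

Conversely, let a matching pair the hubs with $T$, and let $\mathbf y$ solve~\eqref{eig} and vanish on the uncovered nodes. Suppose that $y_h\neq0$ for some hub $h$, chosen as far from the core as possible. Take a child $r$ of $h$ that is not matched to $h$. Then $\lambda y_r=a_{hr}y_h\neq0$. So $\lambda\neq0$, and $r$ is matched to one of its own children, say $h'$. Every child $s$ of $h'$ is linked only to hubs farther out than $h$, so $\lambda y_s=0$ and $y_s=0$. Equation~\eqref{eig} at $h'$ now reads $0=a_{rh'}y_r$, a contradiction. Hence $\mathbf y$ vanishes outside $T$. The equations at the hubs become $W_T^{\mathrm T}\,\mathbf y|_T=0$, so $\mathbf y=0$.
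\end{proof}

The sets of Table~\ref{tab} arise when every hub is matched to a child. For $g\geqslant2$, such a matching leaves a node of generation $g-2$ uncovered. Rematching one of its children to it gives a minimum set that is not in the table. For example, in $C_{3,2}$ let the hubs $2,3,4$ have the children $\{5,8\}$, $\{6,9\}$, $\{7,10\}$. Then $\{5,8,9,10\}$ is a minimum driver set, whereas every set listed in~\cite{Xu} contains the core~$1$.

\section{Discussion and conclusions}

The distribution of drivers reported in~\cite{Xu} follows from Table~\ref{tab}. In a DSFN, the listed drivers are all rim nodes. In $C_{b,g}$ with $g\geqslant2$, a listed set contains a fraction $(b-2)/(b-1)$ of the nodes of degree~$1$. Its other members form a listed set of $C_{b,g-2}$, so they make up a fraction $(b-1)^{g-2}/N_{b,g-1}$ of the nodes of degree~$b$. The second fraction divided by the first is the degree preference index
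\[
p_{b,1}(g)=\frac{(b-1)^{g-1}}{b(b-1)^{g-1}-2}\leqslant\frac1{b-1}.
\]

The spectral facts on which the earlier derivation rests are now consequences. The lemma gives $\rank A=2m$. It also shows that a solution of~\eqref{eig} for a given $\lambda$ is determined by its values on $N-2m$ nodes, so no eigenvalue has a larger multiplicity than $0$.

Robustness needs no separate argument, because the lemma uses only that the link weights are nonzero. For Cayley trees, the whole family of minimum driver sets is independent of the weights. For DSFNs, $N_D$ and the validity of the listed sets are independent of the weights, but particular weights can admit further minimum sets. For instance, give the link between nodes $1$ and $5$ of $D_{2,2}$ weight $2$, and all other links weight $1$. A solution of~\eqref{eig} that vanishes on $\{2,3,9\}$ vanishes in turn at $1$, $7$ and $8$. The remaining equations are $2y_5+y_6=0$, $\lambda y_5=\lambda y_6=y_4$ and $\lambda y_4=y_5+y_6$. They give $y_4=0$ and then $y_5=y_6=0$, so $\{2,3,9\}$ is a minimum driver set.

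In summary, the construction of each network is used only to order its hubs and to count its nodes. The formula $N_D=N-2m$ holds, for all nonzero link weights, in every bipartite network whose $m$ hubs can be ordered as in the lemma, whether or not it is self-similar.

\end{document}
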